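\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{df}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Pj}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\ep}{\varepsilon}
\newcommand{\de}{\delta}
\newcommand{\si}{\sigma}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ent}{\operatorname{ent}}

\title{Lower bounds for score-based generative modeling\\ with a small bad set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for score-based generative modeling usually require score estimates that are accurate in $L^2$. The analysis of Lee, Lu and Tan uses less, namely accuracy outside a \emph{bad set} of small probability, and they ask how far the requirement can be weakened. We give limits that apply to every sampler, whatever its running time. We construct nearly singular distributions on $\R^d$ that share one score estimate. At every noise level, the estimate is correct to any prescribed inverse polynomial precision outside a set of probability $\widetilde O(d^{-2/3})$. This is well below the scale $d^{-1/2}$ on which noised distributions can separate. The example is optimal for its smoothness: if the Jacobian of the denoiser typically has Frobenius norm at most $\Lambda\le d^{2/3}$, the critical probability of the bad set is $1/\Lambda$, up to logarithms. For arbitrary smoothness we determine two other thresholds, again up to logarithms. The critical $L^q$ error is $d^{1/2-1/q}$ for $1\le q\le2$, and the critical mass that can be discarded from an $L^2$ guarantee is $1/d$.
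\end{abstract}

\section{Introduction}

Score-based generative modeling (SGM) produces samples from estimates of the scores of noised versions of the data distribution \cite{SE19,SSK21}. Lee, Lu and Tan \cite{LLT22} proved that it has polynomial complexity for smooth distributions satisfying a log-Sobolev inequality, provided that the estimates are accurate in $L^2$. Their proof uses this hypothesis only to show that the estimate is uniformly accurate outside a set of small probability. It then shows that the sampler is unlikely to visit that set. In their conclusion they describe $L^2$ accuracy as a strong condition and ask for weaker ones.

Their method suggests the first candidates: allow arbitrary errors on a bad set, or control a lower moment of the error. We study how large the bad set, or the moment, can be before the estimate ceases to determine the distribution.

\subsection{Background}

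\paragraph{General framework.}
Let $X$ be a random vector in $\R^d$ with $\|X\|\le R$, where $R\ge1$, and let $Z$ be an independent standard Gaussian. For $\si\ge1$, write $p_\si$ for the density of $X+\si Z$. The \emph{target} is $p_1$. Tweedie's formulas give
\begin{equation}\label{e:tweedie}
\begin{split}
\si^2\nabla\ln p_\si(y)&=\E[X\mid X+\si Z=y]-y,\\
J_\si(y):=I_d+\si^2\nabla^2\ln p_\si(y)&=\si^{-2}\Cov(X\mid X+\si Z=y).
\end{split}
\end{equation}
Thus $J_\si$ is the Jacobian of the optimal denoiser. We measure the error of a score estimate $s$ in the scale-invariant form
\[
e_\si(y)=\si\|s(y,\si)-\nabla\ln p_\si(y)\|.
\]
The variance-preserving parametrization differs from ours by a rescaling, which leaves $e_\si$ unchanged. A \emph{sampler} is any rule that assigns a probability distribution to $s$. It may inspect $s$ at all points and all noise levels.

\paragraph{Notions of accuracy.}
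Each of the following is required for every $\si\ge1$. We call $s$
\begin{enumerate}
\item \emph{$\ep$-accurate in $L^q$} if $\E_{p_\si}e_\si^q\le\ep^q$;
\item \emph{$(\ep,\de)$-accurate in $L^2$} if $\E_{p_\si}[e_\si^2\one_{B^c}]\le\ep^2$ for some set $B=B_\si$ with $p_\si(B)\le\de$;
\item \emph{$(\ep,\de)$-accurate in $L^\infty$} if $p_\si(e_\si>\ep)\le\de$.
\end{enumerate}
The third condition is the one used in \cite{LLT22}, and it implies the second.

\subsection{Prior work and challenges for lower bounds}

Theorem 4.1 of \cite{LLT22} pays $\sqrt\de$ at each step of the sampler. Since the samplers analyzed there take at least $d$ steps, it needs $\de\ll d^{-2}$. Later analyses removed the log-Sobolev and smoothness assumptions, and showed that the required $L^2$ accuracy depends only logarithmically on $d$ \cite{CCL23,CLL23,BDDD24}. Gupta, Parulekar, Price and Xun \cite{GPPX24} took the third condition as the goal of training. They showed that it can be met with fewer samples than $L^2$ accuracy, and that it suffices for sampling when $\de$ is a small enough inverse polynomial.

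Several negative results are known. When only the score of the target itself is estimated, even high moments of the error are insufficient \cite{CCSW26,GTYZ26}. With all noise levels available, $L^2$ errors at different scales can accumulate for information-theoretic reasons \cite{GMRR26}. The closest work to ours is that of Xun and Price \cite{XP26}. They prove that $\widetilde\Omega(\sqrt d)$ score queries are needed, by showing that a random codebook can be found only in a window of noise levels of relative width $\widetilde O(d^{-1/2})$. The papers \cite{SA26,SQ26} obtain query bounds that depend on the accuracy, and \cite{SA26} places codebooks of all sizes in a single target. Our first example builds on these ideas. We know of no earlier lower bound on the size of the bad set that holds with unlimited queries at all noise levels.

There is a natural barrier at $d^{-1/2}$. Data processing gives $\TV(p_\si,p_{\si'})=O(\sqrt d\,|\ln(\si/\si')|)$. So two targets cannot pass from nearly equal to nearly singular in a shorter window, and one might expect their scores to disagree throughout that window. Our main construction shows that this need not happen. The time at which two scores disagree can vary between sample paths, while the disagreement on each path is much shorter than the window. We arrange this by making the Gaussian channel simulate an erasure channel, and then sharing a secret among the erased symbols.

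The tools are classical: concatenation \cite{For66}, secret sharing and its coset-coding form \cite{Sha79,OW84}, and key agreement by public discussion \cite{Mau93,AC93}.

\subsection{Notation and organization}

The letters $c,C$ denote positive universal constants that may change between occurrences, and $\widetilde O$ suppresses powers of $\log d$. We write $\log$ for the binary logarithm, $\|\cdot\|_F$ for the Frobenius norm, and $\oplus$ for addition of bit strings modulo $2$.

Section~\ref{s:moments} treats the first two notions of accuracy, and Section~\ref{s:bad} treats the third. Both lower bounds come from one reduction, which is proved in Section~\ref{s:framework}. The appendices contain the remaining proofs.

\section{Results for moment bounds on the score error}\label{s:moments}

Our lower bounds take the following form.

\begin{df}\label{d:amb}
An \emph{$m$-ambiguous family} consists of targets $p_1^a$, $a\in\{0,1\}^m$, and a single score estimate $s$, with the following properties.
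\begin{enumerate}
\item There are disjoint sets $E_a\subset\R^d$ with $p_1^a(E_a)\ge1-2^{-m}$.
\item For every $\si\ge1$, $s(\cdot,\si)$ is the exact score of $2^{-m}\sum_ap_\si^a$.
\item Each target has $R\le C\sqrt d$ and log-Sobolev constant at most $C2^{32m}$.
\end{enumerate}
\end{df}

Given $s$, a sampler assigns mass at most $2^{-m}$ to some $E_a$. Its TV error for that target is therefore at least $1-2^{1-m}$. By property 2, no test of smoothness or of consistency across noise levels can reject $s$. By \eqref{e:tweedie}, $s$ and all the true scores are $Cd$-Lipschitz. Hence for $m=O(\log d)$ the family satisfies the smoothness, moment and log-Sobolev assumptions of \cite{LLT22}, with parameters polynomial in $d$.

\begin{thm}[Ambiguity with small $L^1$ error]\label{t:lq}
For $d\ge C$ and $m=\lceil\log d\rceil$, there is an $m$-ambiguous family in which every target satisfies
\[
\sup_y e_\si(y)\le C\sqrt d,\qquad \E_{p_\si}e_\si\le\frac{C\log d}{\sqrt d}\qquad\text{for all }\si\ge1.
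\]
Consequently, for every target in the family,
\begin{enumerate}
\item $s$ is $Cd^{1/2-1/q}(\log d)^{1/q}$-accurate in $L^q$ for all $1\le q\le2$;
\item $s$ is $\bigl(\ep,\,C\log^2d/(\ep^2d)\bigr)$-accurate in $L^2$ for all $\ep>0$.
\end{enumerate}
\end{thm}

To see that these bounds are sharp, we recall the $L^2$ guarantee of \cite{CLL23}. Given an estimate that is $\ep$-accurate in $L^2$, with $\ep\le1/2$, the discretized reverse SDE attains TV error $O(\ep\sqrt{\ln(Rd/\ep)})$ in $\operatorname{poly}(d,1/\ep,\ln R)$ steps. A routine truncation extends this to weaker notions.

\begin{prop}[Clipping]\label{p:clip}
Suppose $\E_{p_\si}\min\{e_\si^2,d\}\le\kappa^2$. Then the projection of $s(\cdot,\si)$ onto the ball of radius $2\sqrt d/\si$ has an error $\bar e_\si$ with $\E_{p_\si}\bar e_\si^2\le32\kappa^2+4e^{-d/2}$.
\end{prop}

We may take $\kappa^2=d^{1-q/2}\ep^q$ under $L^q$ accuracy, and $\kappa^2=\ep^2+\de d$ under $(\ep,\de)$-accuracy. So for $R\le C\sqrt d$, a polynomial-time sampler has TV error at most $0.01$ whenever
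\[
\ep\le c\,d^{1/2-1/q}(\log d)^{-1/q},\qquad\text{respectively}\qquad \ep^2+\de d\le c/\log d.
\]
The critical $L^q$ error is thus $d^{1/2-1/q}$ up to logarithms, and $q=2$ is the smallest exponent that avoids a polynomial loss in the dimension. At the accuracy $\ep^2=c/\log d$ that the $L^2$ theory asks for, the critical mass of the bad set lies between $c/(d\log d)$ and $C(\log d)^3/d$.

\section{Results for score estimates with a bad set}\label{s:bad}

Theorem~\ref{t:lq} allows small errors everywhere, and its bound on $\de$ deteriorates as $\ep$ decreases. Our main result shows that a polynomially small bad set is enough to defeat every sampler, even when the estimate is essentially exact elsewhere.

\begin{thm}[Ambiguity with a small bad set]\label{t:main}
Let $k,m,d$ be integers with $k\ge C$, $m\ge\log d$ and $d\ge Cmk^{3/2}$. There is an $m$-ambiguous family in which every target satisfies
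\[
p_\si\bigl(e_\si>2^{-m}\bigr)\le\frac{C\log k}{k}\qquad\text{for all }\si\ge1.
\]
In particular, for $\log d\le m\le cd$, every sampler has TV error at least $1-2^{1-m}$ for some target and some estimate that is $(\ep,\de)$-accurate in $L^\infty$ with
\[
\ep=2^{-m},\qquad \de=C\Bigl(\frac md\Bigr)^{2/3}\log\frac dm.
\]
\end{thm}

For any inverse polynomial $\ep$, this gives $\de=\widetilde O(d^{-2/3})$. The bad set still has vanishing probability when $\ep=2^{-o(d)}$.

We next give a matching positive result. It is stated in terms of an averaged smoothness condition.

\begin{df}
Let $\Lambda\ge1$. A target is \emph{$\Lambda$-regular} at level $\si$ if $\E_{p_\si}(\|J_\si\|_F-\Lambda)_+^2\le\Lambda$.
\end{df}

If $\si^2\nabla\ln p_\si$ is $L$-Lipschitz, this holds with $\Lambda=(L+1)\sqrt d$. It always holds with $\Lambda=2d$, because $\|J_\si\|_F\le\operatorname{tr}J_\si\le\E[\|Z\|^2\mid X+\si Z]$.

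\begin{thm}[Regular targets tolerate a larger bad set]\label{t:upper}
Let $j\ge1$ be an integer, and let two targets $p_1,p_1'$ be $\Lambda$-regular at all levels $\si\in[1,2^j]$. If some $s$ is $(\ep,\de)$-accurate in $L^2$ for both, then
\[
\TV(p_1,p_1')\le\TV(p_{2^j},p'_{2^j})+Cj\bigl(\ep+(\Lambda\de)^{1/3}\bigr).
\]
\end{thm}

The first term on the right is at most $R2^{-j}$. So a sampler that returns any regular target compatible with $s$ succeeds once $\ep$ and $\Lambda\de$ are small compared with a power of $1/\log(2R)$. We do not claim that this sampler is efficient.

\begin{prop}[The example is optimal for its regularity]\label{p:reg}
There is a universal integer $j$ such that the targets in Theorem~\ref{t:main} are $Cmk\log k$-regular at all levels $\si\in[1,2^j]$, and any two of them satisfy $\TV(p_{2^j},p'_{2^j})\le2^{-m}$.
\end{prop}

For $m=O(\log d)$, the example has $\Lambda\de=O(\log^3d)$. Varying $k$, we see that the condition $\de\ll1/\Lambda$ in Theorem~\ref{t:upper} is sharp up to logarithms for $\Lambda\le d^{2/3}$, even for estimates with inverse polynomial $L^\infty$ error off the bad set. Without a regularity assumption, our results place the critical $\de$ for such estimates between $d^{-1}$ and $d^{-2/3}$, up to logarithms. We do not close this gap.

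\section{Theoretical framework and proof sketches}\label{s:framework}

We index the targets by a secret that is hidden at high noise and readable at low noise. In either regime, being told the secret does not help one to denoise. The score of the mixture can therefore be inaccurate only while the secret is being revealed.

For a uniform sign $V$ and a scalar standard Gaussian $Z$, let $\ent(\si)$ be the entropy in bits of $V$ given $\alpha V+\si Z$. Fix $\alpha$ so that $\ent(1)=1/4$, and then fix a power of two $\si_*$ with $\ent(\si_*)\ge3/4$. Both are universal constants.

A \emph{key scheme} is a random triple $(V,\Pi,K)$, consisting of a signal $V\in\{\pm1\}^N$, a public string $\Pi\in\{0,1\}^{10N}$, and a key $K\in\{0,1\}^m$. With $Z$ an independent standard Gaussian, put
\[
Y_\si=\alpha V+\si Z,\qquad
D_\si=\bigl\|\E[V\mid Y_\si,\Pi,K]-\E[V\mid Y_\si,\Pi]\bigr\|,\qquad
F_\si=\|\Cov(V\mid Y_\si,\Pi,K)\|_F.
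\]

\begin{thm}\label{t:framework}
Let $m\le N$, $12N\le d\le2^m$ and $\eta=2^{-30m}$. Suppose that a key scheme satisfies the following.
\begin{enumerate}
\item $K$ can be guessed from $(Y_1,\Pi)$ with error probability at most $\eta$.
\item $\E\sum_{z}|\Pj(K=z\mid Y_{\si_*},\Pi)-2^{-m}|\le\eta$.
\end{enumerate}
Then there is an $m$-ambiguous family in $\R^d$ with $\TV(p_\si^a,p_\si^{a'})\le2^{-m}$ for all $a,a'$ and $\si\ge\si_*$. For each $a$ and $\si\ge1$, a sample from $p_\si^a$ can be coupled with the scheme so that, at that sample,
\begin{align*}
e_\si&\le\alpha D_\si+\zeta\quad\text{and}\quad\|J_\si\|_F\le\alpha^2F_\si+\zeta&&\text{if }\si\le2\si_*,\\
e_\si&\le\zeta&&\text{if }\si>2\si_*,
\end{align*}
where $0\le\zeta\le Cd$ and $\E\zeta\le C2^{-10m}$.
\end{thm}

\begin{proof}
Let $A$ be uniform on $\{0,1\}^m$. Let $\theta$ equal $1$ with probability $1-\eta$, and otherwise be uniform on $[0,1]$. Take $A$, $\theta$ and the scheme independent. Pad the \emph{tag} $T=(\Pi,A\oplus K)$ to $t=11N$ bits. By comparing volumes, the ball of radius $24\si_*\sqrt t$ in $\R^t$ contains $2^t$ points at mutual distances at least $12\si_*\sqrt t$. Use them to define an encoding $\operatorname{Enc}(T)$, and set
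\[
X=\theta\cdot(\alpha V,\operatorname{Enc}(T),0)\in\R^d,\qquad W_\si=X+\si Z.
\]
Here $Z$ has been extended to $\R^d$, so that the first $N$ coordinates of $W_\si$ are $Y_\si$ when $\theta=1$. Let $p_\si^a$ be the law of $W_\si$ given $A=a$, and let $s$ be the score of its unconditional law.

We have $\|X\|\le R=C\sqrt N$. Lemma~\ref{l:lsi} bounds the log-Sobolev constants by $CR^4/\eta\le C2^{32m}$; this is the only purpose of $\theta$. For $\si\le2\si_*$ and $\theta=1$, nearest-point decoding recovers $T$ unless the corresponding $t$ coordinates of $Z$ have norm at least $3\sqrt t$. That event has probability at most $e^{-2t}\le\eta$. From $W_1$ we can therefore guess $T$, then $K$, then $A$. The three causes of failure are independent of $A$ and have total probability at most $3\eta$. This gives the sets $E_a$, so the family is $m$-ambiguous.

\emph{Low noise.} Let $\si\le2\si_*$. By \eqref{e:tweedie}, the error for the target $p_1^A$ at the point $W_\si$ satisfies
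\[
e_\si\le\|\E[X\mid W_\si,A]-\E[X\mid W_\si]\|.
\]
The pair $(\theta,T)$ can be guessed from $W_\si$ with error at most $2\eta$. By Lemma~\ref{l:guess}, conditioning on this pair as well changes each conditional mean by at most $8R\eta$ in $L^1$. Each of $A$ and $A\oplus K$ is independent of $(V,\Pi,K,Z)$. Hence, on $\{\theta=1\}$,
\[
\E[V\mid W_\si,\theta,T,A]=\E[V\mid Y_\si,\Pi,K],\qquad
\E[V\mid W_\si,\theta,T]=\E[V\mid Y_\si,\Pi],
\]
and the other coordinates of $X$ are known. It follows that $\E(e_\si-\alpha D_\si)_+\le CR\eta$. Applying the same argument to both $X$ and $XX^\top$ gives $\E(\|J_\si\|_F-\alpha^2F_\si)_+\le CR^2\eta$.

\emph{High noise.} The conditional law of $A$ given $(Y_{\si_*},T)$ is a translate of the conditional law of $K$ given $(Y_{\si_*},\Pi)$. By condition 2 and $\Pj(\theta\ne1)\le\eta$, the law of $(A,W_{\si_*})$ is within $3\eta$ in TV of the product of its marginals. Thus $\TV(p^a_{\si_*},p^{a'}_{\si_*})\le6\eta2^m\le2^{-m}$, and adding noise does not increase this distance. Moreover, there is a uniform $A'$, independent of $W_{\si_*}$, with $\Pj(A'\ne A)\le3\eta$.

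For $\si>2\si_*$, realize the observation as $W=W_{\si_*}+(\si^2-\si_*^2)^{1/2}G$ with a fresh standard Gaussian $G$. Put $\bar G=G-\E[G\mid W]$. Tweedie's formula for this last addition of noise gives $e_\si\le\frac2{\sqrt3}\|\E[\bar G\mid W,A]\|$. Let $v(W,A)$ be a unit vector in the direction of $\E[\bar G\mid W,A]$. Since $A'$ is independent of $(W,G)$, we have $\E\langle v(W,A'),\bar G\rangle=0$. Therefore
\[
\E e_\si\le\tfrac2{\sqrt3}\,\E\langle v(W,A)-v(W,A'),\bar G\rangle\le4\sqrt{\eta d}.
\]

In each case let $\zeta$ be the least nonnegative number for which the stated inequalities hold. It is at most $Cd$, because $e_\si\le2R$ and $\|J_\si\|_F\le R^2$. Conditioning on $A=a$ does not change the law of the scheme, and multiplies our bounds on $\E\zeta$ by at most $2^m$. Since $d\le2^m$, the result follows.
\end{proof}

It remains to design schemes for which $D_\si$ is rarely large. Complete proofs are in Appendices~\ref{a:one} and~\ref{a:two}.

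\begin{proof}[Proof sketch of Theorem~\ref{t:lq}]
Publish $\ell$ bits of a hash of $V$, and use $m$ further bits as the key. Let $S$ be minus the logarithm of the posterior probability of $V$ given $Y_\si$. If $S$ is well below $\ell$, then $V$ is determined without the key. If $S$ is well above $\ell+m$, the key is uninformative. Choosing $\ell$ uniformly from an interval of length $\Omega(d)$ leaves probability $O(\log d/d)$ for the remaining case, in which $D_\si=O(\sqrt d)$.
\end{proof}

\begin{proof}[Proof sketch of Theorem~\ref{t:main}]
Split $V$ into $n$ blocks of length $k$. Publish $\ell$ hash bits of each block and extract one further bit $U_i$. Given the data of its own block, $U_i$ is typically almost known or almost uniform. The average deviation from this dichotomy is $\widetilde O(k^{-1/2})$, so the bits pass through an approximate erasure channel. Now publish $r$ hash bits of $U=(U_1,\dots,U_n)$, and use $m$ further bits as the key. The key affects the denoiser only when the number of erasures is within $\widetilde O(m+n/\sqrt k)$ of $r$.

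Both $\ell$ and $r$ are random. At a fixed noise level, the fraction of erasures is bounded away from $0$ and $1$ only for an $O(k^{-1/2})$ fraction of the values of $\ell$. The bad set therefore has probability
\[
\widetilde O\Bigl(\frac1{\sqrt k}\Bigl(\frac mn+\frac1{\sqrt k}\Bigr)\Bigr).
\]
Taking $n\approx m\sqrt k$ gives $\widetilde O(1/k)$ in dimension $O(mk^{3/2})$.
\end{proof}

Theorem~\ref{t:upper} is proved in Appendix~\ref{a:upper} by following the difference of the two denoisers along the reverse process. This difference is a martingale plus a drift that never increases its norm. Regularity prevents it from growing far beyond $\sqrt\Lambda$ during the short time spent in the bad sets. Girsanov's theorem then charges about $\Lambda$, rather than $d$, per unit of bad time.

\section{Conclusion}

We have shown that weakening $L^2$ accuracy, either to a lower moment or by removing a bad set, costs a power of the dimension for every sampler. Two questions remain.

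\paragraph{The exponent without regularity.}
For arbitrary targets and inverse polynomial $\ep$, is the critical mass of the bad set $d^{-2/3}$? By Theorem~\ref{t:upper}, a polynomially better example must fail to be $d^{2/3}$-regular.

\paragraph{Bounded smoothness and log-Sobolev constants.}
The parameters of our examples grow with $d$. Some growth is needed to separate the notions of accuracy: if $e_\si$ is $L$-Lipschitz and $p_\si(e_\si>\ep)\le\de\le1/2$, then a Poincar\'e inequality with constant $C_{\mathrm P}$ gives $\E(e_\si-\ep)_+^2\le2C_{\mathrm P}L^2\de$. It would be interesting to find the critical $\de$ as a joint function of these parameters.

\appendix

\section{Computations}\label{a:comp}

By a \emph{hash} from $k$ bits to at most $k$ bits we mean a map $x\mapsto Mx\oplus z$, where $M$ is a uniformly random binary Toeplitz matrix and $z$ is a uniform string. Its values at any two distinct points are independent and uniform, and it is described by at most $3k$ bits. We identify signs with bits.

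Let $X$ have law $\rho$ on $\{0,1\}^k$. Let $(h,g)$ be an independent hash whose two parts have $\ell$ and $b$ output bits. Put $K=g(X)$, and let $\cG$ be generated by $(h,g,h(X))$. Let $\pi$ be the probability that the posterior given $\cG$ assigns to the realized value of $X$. The best guess of $X$ from $\cG$ errs with probability at most $\E(1-\pi)$. For a vector-valued $f$, define
\begin{gather*}
\xi_z=\one\{K=z\}-2^{-b},\qquad \Psi(f)=\E\sum_z\|\E[f(X)\xi_z\mid\cG]\|,\\
\Delta(f)=\|\E[f(X)\mid\cG,K]-\E[f(X)\mid\cG]\|.
\end{gather*}
We use the R\'enyi entropies $H^-=-\log\sum\rho(x)^2$ and $H^+=2\log\sum\sqrt{\rho(x)}$, which satisfy $H^-\le H^+$ and are additive over independent variables.

Given $w>0$, call $x$ \emph{heavy} if $-\log\rho(x)\le\ell-w$, \emph{light} if $-\log\rho(x)\ge\ell+b+w$, and \emph{middle} otherwise. The next lemma adapts the standard proofs of the leftover hash lemma \cite{ILL89,BBCM95} and of Slepian--Wolf coding \cite{SW73} to conditional means.

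\begin{lem}\label{l:hash}
Suppose $\|f\|\le1$.
\begin{enumerate}
\item $\Psi(f)\le2^{(\ell+b-H^-)/2}$ and $\E(1-\pi)\le2^{H^+-\ell}$. Moreover, $\E\Delta(f)$ is at most four times the smaller of these two bounds.
\item $\Psi(f\one_{\rm light})\le2^{-w/2}$ and $\E[(1-\pi)\one_{\rm heavy}]\le2^{-w}$. Moreover, $\E\Delta(f)\le4\rho(\mathrm{middle})+6\cdot2^{-w/2}$.
\end{enumerate}
\end{lem}

\begin{proof}
Summing over the possible values $y$ of $h(X)$ gives
\[
\Psi(f)=\sum_{y,z}\E_{h,g}\Bigl\|\sum_x\rho(x)f(x)\one\{h(x)=y\}\bigl(\one\{g(x)=z\}-2^{-b}\bigr)\Bigr\|.
\]
The terms of the inner sum are centered and pairwise independent. Their second moments are at most $2^{-\ell-b}\rho(x)^2\|f(x)\|^2$. Hence $\Psi(f)^2\le2^{\ell+b}\sum_x\rho(x)^2\|f(x)\|^2$, which gives both bounds on $\Psi$.

On $\{X=x\}$ we have $1-\pi\le\sum_{x'\ne x}\one\{h(x')=h(x)\}\rho(x')/(\rho(x)+\rho(x'))$. Therefore
\[
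\E[1-\pi\mid X=x]\le2^{-\ell}\min\Bigl\{\frac1{\rho(x)},\ \sum_{x'}\sqrt{\rho(x')/\rho(x)}\Bigr\},
\]
which gives both bounds on $1-\pi$.

Finally, let $\bar f=\E[f(X)\mid\cG]$. Then
\[
\E\Delta(f)=\E\sum_z\|\E[(f(X)-\bar f)\xi_z\mid\cG]\|.
\]
Split this expression according to a partition of the values of $X$. A part $Q$ contributes at most $\Psi(f\one_Q)+\Psi(\one_Q)$. Since $\sum_z|\xi_z|\le2$ and $\|f(X)-\bar f\|\le2(1-\pi)$, it also contributes at most $4\E[(1-\pi)\one_Q]$. Use the trivial partition for statement 1. For statement 2, use the first estimate on the light part and the second on the other two parts.
\end{proof}

Now let $V$ be uniform on $\{\pm1\}^k$ and $Y=\alpha V+\si Z$, with $1\le\si\le2\si_*$. We apply Lemma~\ref{l:hash} conditionally on $Y$, with $\rho$ the posterior law of $V$. Then
\[
S:=-\log\rho(V)=\sum_{i=1}^k\log\bigl(1+e^{-2\alpha^2/\si^2-2\alpha V_iZ_i/\si}\bigr).
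\]
The summands are i.i.d.\ with mean $\ent(\si)$. They are nonconstant $C$-Lipschitz functions of standard Gaussians, and by compactness their variance is at least $c$ throughout this range of $\si$. Gaussian concentration and the Berry--Esseen theorem give, for $x>0$ and any interval $I$,
\begin{equation}\label{e:S}
\Pj(|S-k\ent(\si)|\ge x)\le2e^{-cx^2/k},\qquad \Pj(S\in I)\le\frac{C(|I|+1)}{\sqrt k}.
\end{equation}

\begin{lem}[A block simulates an erasure]\label{l:block}
Let $k\ge C$, $k/3\le\ell\le2k/3$ and $b=1$. Put $U=g(V)$, and let $\cI$ be generated by $(Y,h,g,h(V))$. Let $H_U^\pm$ be the R\'enyi entropies of the posterior law of $U$ given $\cI$. There is a universal $C_0$ such that the following hold for $1\le\si\le2\si_*$.
\begin{enumerate}
\item $\E(H_U^+-H_U^-)\le C\log k/\sqrt k$.
\item If $\ell\ge k\ent(\si)+C_0\sqrt k$, then $\E H_U^+\le1/10$. If $\ell\le k\ent(\si)-C_0\sqrt k$, then $\E H_U^-\ge9/10$.
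\item With $\omega=\E[V\mid\cI,U]-\E[V\mid\cI]$ and $\Sigma=\Cov(V\mid\cI,U)$,
\[
\E\|\omega\|^2\le C\sqrt k\log k,\qquad \E\|\Sigma\|_F^2\le Ck^{3/2}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
Take $w=\log k$, so that $\Pj(\mathrm{middle})\le C\log k/\sqrt k$ by \eqref{e:S}. Let $\beta=\E[(-1)^U\mid\cI]$. Since $|\beta|\ge2\pi-1$,
\[
1-H_U^-=\log(1+\beta^2)\le2|\beta|,\qquad
H_U^+=\log\bigl(1+\sqrt{1-\beta^2}\bigr)\le\min\{1,\ 3\sqrt{2(1-\pi)}\}.
\]
Let $\beta_0=\E[(-1)^U\one_{\rm light}\mid\cI]$. Lemma~\ref{l:hash}(2) and Cauchy--Schwarz give
\[
\E|\beta_0|\le k^{-1/2},\qquad \E[H_U^+\one_{\rm heavy}]\le5k^{-1/2}.
\]
Also $|\beta|\le|\beta_0|+\Pj(\mathrm{middle}\mid\cI)+\Pj(\mathrm{heavy}\mid\cI)$, and $H_U^+$ is $\cI$-measurable. Therefore
\[
\E(H_U^+-H_U^-)\le\E[H_U^+(1-H_U^-)]\le2\bigl(6k^{-1/2}+\Pj(\mathrm{middle})\bigr),
\]
which proves statement 1. The same estimates give
\[
\E H_U^+\le5k^{-1/2}+\Pj(\text{not heavy}),\qquad
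\E(1-H_U^-)\le2k^{-1/2}+2\Pj(\text{not light}).
\]
Statement 2 follows from \eqref{e:S} by taking $C_0$ large.

Lemma~\ref{l:hash}(2) with $f(v)=v/\sqrt k$ gives $\E\|\omega\|\le C\log k$. As $\|\omega\|\le2\sqrt k$, this proves the first bound in statement 3.

For the second bound, condition on $(h,g,h(V),U)$, which is independent of $Z$. Let $\hat v(y)$ be the posterior mean of $V$ given $Y=y$. Its derivatives of all orders are bounded, and its Jacobian is $\alpha\si^{-2}\Sigma$. Two Gaussian integrations by parts in $Z$ give
\[
\E\bigl[(\|Z\|^2-k)\|\hat v(Y)-V\|^2\bigr]
=2\alpha^2\si^{-2}\E\|\Sigma\|_F^2+2\si^2\E\Bigl\langle\hat v(Y)-V,\sum_i\partial_i^2\hat v(Y)\Bigr\rangle.
\]
The last term vanishes on conditioning on $Y$. The left side is at most $4k\sqrt{2k}$.
\end{proof}

\section{Analysis for moment bounds}\label{a:one}

\subsection{Proof of Theorem~\ref{t:lq}}

Let $N=k=\lfloor d/12\rfloor$. Choose $V$ uniformly from $\{\pm1\}^k$ and, independently, $\ell$ uniformly from the integers in $[k/3,2k/3]$. Draw a hash $(h,g)$ with $\ell+m$ output bits. Set
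\[
\Pi=(\ell,h,g,h(V)),\qquad K=g(V).
\]
The public string fits in $10N$ bits.

To check the conditions of Theorem~\ref{t:framework}, apply Lemma~\ref{l:hash}(2) conditionally on $(Y_\si,\ell)$, with $b=m$ and $w=k/30$. For large $d$ we have $m\le k/60$. At $\si=1$, \eqref{e:S} and $\ent(1)=1/4$ show that $V$ is heavy except with probability $2e^{-ck}$. So $K$ can be guessed with error at most $2e^{-ck}+2^{-w}$. At $\si=\si_*$, $V$ is light except with probability $2e^{-ck}$. So the expression in condition 2 is at most $2^{-w/2}+4e^{-ck}$. Both bounds are less than $2^{-30m}$ for large $d$.

For $1\le\si\le2\si_*$, apply the lemma again with $w=2\log k$ and $f(v)=v/\sqrt k$. Since $\ell$ is independent of $S$,
\[
\E D_\si\le\sqrt k\Bigl(4\Pj(S-m-w<\ell<S+w)+\frac6k\Bigr)\le\frac{C(m+\log k)}{\sqrt k}.
\]
Theorem~\ref{t:framework} now gives $\E e_\si\le C\log d/\sqrt d$ at every level. The bound $e_\si\le2R\le C\sqrt d$ follows from \eqref{e:tweedie}.

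For the first consequence, use $\E e_\si^q\le(C\sqrt d)^{q-1}\E e_\si$. For the second, let $B=\{e_\si>\ep^2/\E e_\si\}$. Then $\E[e_\si^2\one_{B^c}]\le\ep^2$, and $p_\si(B)\le(\E e_\si)^2/\ep^2$ by Markov's inequality. \qed

\subsection{Proof of Proposition~\ref{p:clip}}

We have $\si\nabla\ln p_\si(X+\si Z)=-\E[Z\mid X+\si Z]$. Projection onto a ball is a contraction whose image has diameter twice the radius. Hence
\[
\bar e_\si\le\min\{e_\si,4\sqrt d\}+\bigl(\|\E[Z\mid X+\si Z]\|-2\sqrt d\bigr)_+.
\]
By Jensen's inequality and Gaussian concentration, the second term has second moment at most $\E(\|Z\|-2\sqrt d)_+^2\le2e^{-d/2}$. Square and take expectations. \qed

\section{Analysis for bad sets}\label{a:two}

\subsection{The concatenated scheme}

Let $n=m\lceil\sqrt k\rceil$ and $N=nk$. The hypotheses of Theorem~\ref{t:main} ensure that $12N\le d\le2^m$. Taking the lower bound on $k$ large enough, we also have
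\begin{equation}\label{e:n}
21m\le n/10,\qquad 2e^{-n/50}\le2^{-30m}.
\end{equation}
Choose $\ell$ and $r$ independently and uniformly from the integers in $[k/3,2k/3]$ and $[n/3,2n/3]$, respectively. Given these, make the following choices independently.
\begin{enumerate}
\item The signal $V=(V_1,\dots,V_n)$ has uniform blocks $V_i\in\{\pm1\}^k$.
\item For $1\le i\le n$, the hash $(h_i,g_i)$ maps $k$ bits to $\ell+1$ bits. Put $U_i=g_i(V_i)$.
\item The hash $(h_0,g_0)$ maps $n$ bits to $r+m$ bits.
\end{enumerate}
The key is $K=g_0(U)$. The public string $\Pi$ consists of $\ell$, $r$, the descriptions of all the hashes, the values $h_i(V_i)$, and $h_0(U)$. It fits in $10N$ bits.

Fix $\si\in[1,2\si_*]$. Let $\cI$ be generated by $\ell$, $Y_\si$ and $(h_i,g_i,h_i(V_i))_{i=1}^n$. Given $\ell$, the blocks with their observations and hashes are i.i.d.\ copies of the model in Lemma~\ref{l:block}. Given $\cI$, the $V_i$ are independent. So the posterior law of $U$ given $\cI$ is a product, and its R\'enyi entropies are $H^\pm=\sum_iH^\pm_{U_i}$. Lemma~\ref{l:block} and Hoeffding's inequality yield
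\begin{align}
\E[H^+-H^-\mid\ell]&\le Cn\log k/\sqrt k,\label{e:gap}\\
\Pj(H^+>n/5\mid\ell)&\le e^{-n/50}\qquad\text{if }\ell\ge k\ent(\si)+C_0\sqrt k,\label{e:low}\\
\Pj(H^-<4n/5\mid\ell)&\le e^{-n/50}\qquad\text{if }\ell\le k\ent(\si)-C_0\sqrt k.\label{e:high}
\end{align}

\subsection{Proof of Theorem~\ref{t:main}}

We apply Lemma~\ref{l:hash}(1) to $U$ and the hash $(h_0,g_0)$, conditionally on $(\cI,r)$.

At $\si=1$, every value of $\ell$ falls under \eqref{e:low}. Thus $U$, and hence $K$, can be guessed with error at most $e^{-n/50}+2^{n/5-n/3}$. At $\si=\si_*$, every value of $\ell$ falls under \eqref{e:high}. Thus the expression in condition 2 of Theorem~\ref{t:framework} is at most $2e^{-n/50}+2^{(2n/3+m-4n/5)/2}$. For $k$ large enough both bounds are at most $2^{-30m}$, since $n\ge m\sqrt k$. So Theorem~\ref{t:framework} applies.

Now let $\si\in[1,2\si_*]$ be arbitrary, and put $f(u)=N^{-1/2}\E[V\mid\cI,U=u]$. The outer hash is independent of $(V,\cI)$ given $r$. Therefore $D_\si=\sqrt N\,\Delta(f)$. Define the event
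\[
\mathcal B=\{H^--21m<r<H^++10m\},
\]
which is determined by $(\cI,r)$. Outside $\mathcal B$, one of the two bounds in Lemma~\ref{l:hash}(1) is at most $2^{-10m}$. Hence $\E[D_\si\one_{\mathcal B^c}]\le4\sqrt N\,2^{-10m}$.

Since $r$ is independent of $\cI$, \eqref{e:gap} shows that for every $\ell$,
\[
\Pj(\mathcal B\mid\ell)\le\frac Cn\,\E[H^+-H^-+31m+1\mid\ell]\le\frac{C\log k}{\sqrt k}.
\]
By \eqref{e:n}, $\mathcal B$ cannot occur if $H^+\le n/5$ or $H^-\ge4n/5$. So \eqref{e:low} and \eqref{e:high} give $\Pj(\mathcal B\mid\ell)\le e^{-n/50}$ unless $|\ell-k\ent(\si)|<C_0\sqrt k$. The exceptional values of $\ell$ have probability at most $C/\sqrt k$. Consequently
\[
\Pj(\mathcal B)\le\frac{C\log k}k+e^{-n/50}.
\]
Theorem~\ref{t:framework} and Markov's inequality now give, for each $a$,
\[
p_\si^a(e_\si>2^{-m})\le\Pj(\mathcal B)+2^m\bigl(\alpha\E[D_\si\one_{\mathcal B^c}]+\E\zeta\bigr)\le\frac{C\log k}k,
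\]
where we used $k\le N\le2^m$. For $\si>2\si_*$ only the term with $\zeta$ is present. The last assertion of the theorem follows by taking $k=\lfloor(d/(Cm))^{2/3}\rfloor$. \qed

\subsection{Proof of Proposition~\ref{p:reg}}

Take $2^j=2\si_*$. The TV bound is part of Theorem~\ref{t:framework}. Fix $\si\le2\si_*$, and let $\omega_i,\Sigma_i$ be the quantities of Lemma~\ref{l:block}(3) for block $i$. Given $(\cI,U)$, the covariance of $V$ is block diagonal with blocks $\Sigma_i$. Its mean is $\E[V\mid\cI]+(\omega_1,\dots,\omega_n)$. Apply the law of total covariance, conditioning further on $U$, and bound the Frobenius norm of the covariance of the mean by its trace. This gives
\[
F_\si\le\E[\Xi\mid Y_\si,\Pi,K],\qquad
\Xi=\Bigl(\sum_i\|\Sigma_i\|_F^2\Bigr)^{1/2}+\sum_i\|\omega_i\|^2\le5N.
\]

Given $\ell$, the variables $\|\Sigma_i\|_F^2/k^2$ are independent and lie in $[0,1]$, and their means sum to at most $Cn/\sqrt k\le Cm$. The same holds for the variables $\|\omega_i\|^2/(4k)$, with $Cm\log k$ in place of $Cm$. A sum of independent $[0,1]$-valued variables with mean $\mu$ exceeds $2\mu+x$ with probability at most $e^{-x}$. Hence $\Pj(\Xi>\Lambda_0)\le2e^{-10m}$ for some $\Lambda_0\le Cmk\log k$. By Jensen's inequality,
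\[
\E(F_\si-\Lambda_0)_+^2\le\E(\Xi-\Lambda_0)_+^2\le50N^2e^{-10m}\le C.
\]
Also $\E\zeta^2\le Cd\,2^{-10m}\le C$. Theorem~\ref{t:framework} therefore gives $\E(\|J_\si\|_F-\alpha^2\Lambda_0)_+^2\le C$ for every target. This implies $Cmk\log k$-regularity. \qed

\section{Analysis for regular targets}\label{a:upper}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
The quantities $e_\si$ and $J_\si$ are invariant under rescaling. So it suffices to treat $j=1$ and sum over dyadic intervals. We may assume $0<\de\le1/\Lambda$ and $\ep\le1$.

\emph{The two processes.} We use stochastic localization \cite{Eld13,EM22}. For $t\in[1/4,1]$, let $y_t=tX+B_t$, where $B$ is a Brownian motion. Then $y_t/t$ has law $p_\si$ with $\si=t^{-1/2}$. Let $\Pj$ and $\Pj'$ be the laws of this Markov process for the two targets. Let $\hat x_t,\Sigma_t$ be the mean and covariance of the law of $X$ tilted by $\exp(\langle y_t,x\rangle-t\|x\|^2/2)$. Define $\hat x_t',\Sigma_t'$ from the same $y_t$ and the second prior. All four are bounded.

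Under $\Pj$ we have $dy_t=\hat x_t\,dt+dw_t$ for a Brownian motion $w$. It\^o's formula gives $d\hat x_t=\Sigma_t(dy_t-\hat x_t\,dt)$, and likewise for $\hat x_t'$. So $u_t=\hat x_t-\hat x_t'$ satisfies
\begin{equation}\label{e:u}
du_t=(\Sigma_t-\Sigma_t')\,dw_t-\Sigma_t'u_t\,dt.
\end{equation}
By \eqref{e:tweedie} and $\si\le2$, we have $\|u_t\|^2\le8(e_\si^2+e_\si'^2)$, $\|\Sigma_t\|_F\le4\|J_\si\|_F$ and $\|\Sigma_t'\|_F\le4\|J_\si'\|_F$. Here the right sides are evaluated at $y_t/t$, and primes refer to the second target.

Let $\nu$ be the minimum of the two laws of $y_{1/4}$, restricted to $\{\|u_{1/4}\|^2\le\Lambda\}$. By accuracy and Markov's inequality, its mass is at least $1-\TV(p_2,p_2')-2\de-16\ep^2$. Let $\Pj_\nu\le\Pj$ and $\Pj_\nu'\le\Pj'$ be the two path measures started from $\nu$, and let $\E_\nu$ denote integration against $\Pj_\nu$. By Girsanov's theorem, the density process of $\Pj_\nu'$ with respect to $\Pj_\nu$ is
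\[
M_t=\exp\Bigl(-\int_{1/4}^t\langle u,dw\rangle-\frac12\int_{1/4}^t\|u\|^2\Bigr).
\]
Since $\Pj\wedge\Pj'\ge\Pj_\nu\wedge\Pj_\nu'$,
\begin{equation}\label{e:tv}
\TV(p_1,p_1')\le\TV(p_2,p_2')+2\de+16\ep^2+\E_\nu(1-M_1)_+.
\end{equation}

\emph{Bounding the difference of the denoisers.} Let $\tau_1$ be the first time that $M_t\le1/2$. On the event $\{t<\tau_1\}$, the measure $\Pj_\nu$ restricted to the history up to time $t$ is dominated by both $\Pj$ and $2\Pj'$. Let $\mathcal B_t$ be the event that $y_t/t$ lies in one of the two bad sets. Then
\begin{equation}\label{e:bad}
\Pj_\nu(\mathcal B_t,\ t<\tau_1)\le3\de,\qquad
\E_\nu\bigl[\|u_t\|^2\one_{\mathcal B_t^c}\one\{t<\tau_1\}\bigr]\le24\ep^2.
\end{equation}
In particular, $\Pj_\nu(\|u_t\|^2>\Lambda,\ t<\tau_1)\le27/\Lambda$. Together with regularity of both targets, this gives
\begin{equation}\label{e:qv}
\E_\nu\bigl[\|\Sigma_t-\Sigma_t'\|_F^2\one\{\|u_t\|^2>\Lambda,\ t<\tau_1\}\bigr]\le C\Lambda.
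\end{equation}

Choose a $C^2$ function $\psi$ that vanishes on $[0,\sqrt\Lambda]$, with $0\le\psi''\le2$ everywhere and $\psi''=2$ on $[2\sqrt\Lambda,\infty)$. Then $\phi(u)=\psi(\|u\|)$ satisfies
\[
\phi(u)\ge(\|u\|-2\sqrt\Lambda)_+^2,\qquad
\nabla^2\phi(u)\preceq2\one\{\|u\|^2>\Lambda\}I_d,\qquad
\langle\nabla\phi(u),\Sigma_t'u\rangle\ge0.
\]
Put $\Gamma=\Lambda^{2/3}\de^{-1/3}\ge\Lambda$. Let $\tau_2$ be the first time that $\phi(u_t)\ge\Gamma$, and let $\tau=\tau_1\wedge\tau_2\wedge1$. We have $\phi(u_{1/4})=0$ under $\Pj_\nu$. It\^o's formula with \eqref{e:u} and \eqref{e:qv} gives $\E_\nu\phi(u_\tau)\le C\Lambda$. Therefore
\[
\Pj_\nu(\tau=\tau_2)\le C\Lambda/\Gamma=C(\Lambda\de)^{1/3}.
\]

\emph{Bounding the likelihood ratio.} Before time $\tau$ we have $\|u_t\|^2\le9\Gamma$. By \eqref{e:bad},
\[
\E_\nu\int_{1/4}^\tau\|u_t\|^2\,dt\le24\ep^2+27\Gamma\de=24\ep^2+27(\Lambda\de)^{2/3}=:\kappa^2.
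\]
The inequality $1-x\le-\ln x$ and the It\^o isometry give $\E_\nu(1-M_\tau)_+\le\min\{1,\kappa+\kappa^2/2\}\le2\kappa$. Considering separately the cases $\tau=\tau_1$, $\tau=\tau_2$ and $\tau=1$, we have
\[
(1-M_1)_+\le2(1-M_\tau)_++\one\{\tau=\tau_2\}.
\]
Substituting in \eqref{e:tv} completes the proof.
\end{proof}

\section{Useful facts}

\begin{lem}\label{l:guess}
Suppose $\|X\|\le R$, and that $T$ can be guessed from $W$ with error probability at most $\eta$. Then $\E\|\E[X\mid W,T]-\E[X\mid W]\|\le4R\eta$.
\end{lem}

\begin{proof}
Write $\E[X\mid W,T]=f(W,T)$ with $\|f\|\le R$, and let $\hat T(W)$ be the guess. Then $f(W,T)$ is within $2R\eta$ of $f(W,\hat T)$ in $L^1$. By Jensen's inequality, so is its conditional expectation given $W$, which is $\E[X\mid W]$.
\end{proof}

We normalize the log-Sobolev inequality as in \cite{LLT22}: $\KL(\nu\|p)\le\frac12C_{\rm LS}I(\nu\|p)$, where $I(\nu\|p)=\E_\nu\|\nabla\ln(\nu/p)\|^2$.

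\begin{lem}\label{l:lsi}
Let $\|X_0\|\le R$ with $R\ge1$. Let $\theta\in[0,1]$ be independent of $X_0$, with a law that dominates $\eta$ times Lebesgue measure on $[0,1]$. Then the law $p$ of $\theta X_0+Z$ has $C_{\rm LS}\le CR^4/\eta$.
\end{lem}

\begin{proof}
For smooth $f$, put $\bar f(x)=\E f(x+Z)$ and $\mathcal E(f)=\E_p\|\nabla f\|^2$. The Gaussian Poincar\'e inequality and integration along the segment from $0$ to $X_0$ give
\[
\operatorname{Var}_pf\le\mathcal E(f)+\E\bigl(\bar f(\theta X_0)-\bar f(0)\bigr)^2
\le\mathcal E(f)+R^2\,\E\int_0^1\|\nabla\bar f(tX_0)\|^2\,dt
\le\Bigl(1+\frac{R^2}\eta\Bigr)\mathcal E(f).
\]
Let $\gamma$ be the standard Gaussian density. The function $\ln(p/\gamma)$ is $R$-Lipschitz, and by Jensen's inequality its value at $y$ is at least $\langle\E[\theta X_0],y\rangle-R^2/2$. Using $\|\E_\nu y\|^2\le2\KL(\nu\|\gamma)$ and the Gaussian log-Sobolev inequality,
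\[
\KL(\nu\|p)\le2\KL(\nu\|\gamma)+R^2\le I(\nu\|\gamma)+R^2\le2I(\nu\|p)+3R^2.
\]
Equivalently, $\operatorname{Ent}_p(f^2)\le8\mathcal E(f)+3R^2\E_pf^2$. Rothaus's lemma states that $\operatorname{Ent}_p(f^2)\le\operatorname{Ent}_p((f-\E_pf)^2)+2\operatorname{Var}_pf$ \cite[Section 5.1]{BGL14}. Hence $\operatorname{Ent}_p(f^2)\le\bigl(8+(3R^2+2)(1+R^2/\eta)\bigr)\mathcal E(f)$.
\end{proof}

\end{document}
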